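# Natural Gradient Learning Is Efficient When Distant Steps Are Negligible: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Amari's theorem states that on-line natural gradient learning with learning rate $1/t$ attains the Cramér-Rao bound asymptotically. We give a short proof from a telescoping sum, the triangle inequality and the bound $\sum_{s\le t}s^{-1/2}\le 2\sqrt t$. The model is assumed to be regular at the true parameter, and the steps taken far from that parameter are assumed to be negligible in mean square. When learning converges almost surely, the second assumption is also necessary, so the proof covers every regular convergent case in which the theorem is true. An example shows that convergence alone is not sufficient. It does, however, give the bound after an event of arbitrarily small probability is excluded.

## 1 Introduction

Natural gradient learning (Amari, 1998) estimates a parameter $w^*$ from independent examples $z_1,z_2,\dots$ by the rule

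$$w_{t+1}=w_t-\frac1t\,G^{-1}(w_t)\nabla l(z_t,w_t),\tag{1.1}$$

where $l$ is the negative log likelihood and $G(w)$ is the Fisher information matrix. The main result of that paper, its Theorem 2, is that the rule is Fisher efficient:

$$\lim_{t\to\infty}t\,E[(w_t-w^*)(w_t-w^*)^T]=G^{-1}(w^*).\tag{1.2}$$

Amari derives a recursion for the covariance matrix. The derivation is brief but formal. It takes the convergence of $w_t$ from stochastic approximation, under conditions which are not listed, and it does not estimate the expectations of the Taylor remainders.

Complete proofs of efficiency belong to the theory of stochastic approximation (Chung, 1954; Sacks, 1958; Fabian, 1968) and recursive estimation (Sakrison, 1965; Nevel'son and Has'minskii, 1973). They usually establish convergence, then a rate of convergence, and then a limit theorem for the linearized process. Zhou and Said (2018) follow this route for the geodesic version of (1.1), using fourth moments, products of transition matrices and the martingale central limit theorem. The route ends with asymptotic normality, from which (1.2) needs a further argument.

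How much of this is required? We show that a single inequality gives both the rate $1/t$ and the constant $G^{-1}(w^*)$. The proof uses only second moments. It needs no preliminary rate, no covariance recursion, no products of contraction factors and no limit theorem of probability.

The starting point is a known identity which writes the error as an average. Sharia (2007) uses it to obtain asymptotic linearity in probability. The closest argument is that of Bercu et al. (2019) for a stochastic Newton method in logistic regression. They use the same identity and bound the nonlinear remainder by the past errors. They work along sample paths, with a martingale strong law, a recursive inequality and a separate proof of normality. Our simplification is to take mean-square norms in the identity at once and to use the running maximum of the normalized error. The use of the triangle inequality for such norms is familiar from averaged gradient methods (see Bach and Moulines, 2013).

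Some hypothesis beyond regularity and convergence must be supplied, because (1.2) is false without one (section 6, example C). Ours concerns only the steps taken outside a fixed neighborhood of $w^*$. For a regular model in which learning converges almost surely, it is equivalent to (1.2), so no generality is lost. We do not claim the remainder $O(1/t^2)$ which appears inside Amari's derivation. It fails even for the normal distribution (example D).

Section 2 sets up the identity, and section 3 contains the whole proof of efficiency. The rest concerns the hypothesis. Section 4 shows what convergence alone gives and proves necessity, section 5 derives the hypothesis from conditions on the model, and section 6 gives examples.

## 2 Natural Gradient Learning as Averaging

Let $z_1,z_2,\dots$ be independent with density $p(z,w^*)$, where $w^*$ is an interior point of a parameter space in $R^n$. For a neural network, $z$ is an input-output pair produced by a realizable teacher. We put

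$$l(z,w)=-\log p(z,w),\qquad g(z,w)=G^{-1}(w)\nabla l(z,w),$$

and write $e=w-w^*$ and $e_t=w_t-w^*$. Expectations are taken under $p(z,w^*)$. The initial value $w_1$ is fixed, and (1.1) is assumed to be defined at every step. Any measurable convention may be used for $g$ where $G(w)$ is singular.

We assume throughout that the model is *regular at $w^*$*. This means that $G(w)$ is continuous at $w^*$, that $G=G(w^*)=E[\nabla l(z,w^*)\nabla l(z,w^*)^T]$ is positive definite, and that, as $w\to w^*$,

$$E[\nabla l(z,w)]=Ge+o(|e|),\qquad E|\nabla l(z,w)-\nabla l(z,w^*)|^2\to0.\tag{2.1}$$

These are weak forms of the Taylor expansion and the identities (4.7) and (4.8) of Amari (1998).

Let us define

$$\rho(z,w)=e-g(z,w)+g(z,w^*),$$

and put $r(w)=E[\rho(z,w)]$ for $w$ near $w^*$. Since $G^{-1}(w)\to G^{-1}$ and $E[g(z,w^*)]=0$, regularity gives

$$r(w)=o(|e|),\qquad E|\rho(z,w)|^2\to0\qquad(w\to w^*).\tag{2.2}$$

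Put $\xi_t=-g(z_t,w^*)$ and $\rho_t=\rho(z_t,w_t)$. Multiplied by $t$, the rule (1.1) reads

$$te_{t+1}-(t-1)e_t=\xi_t+\rho_t.$$

Summation gives

$$te_{t+1}=S_t+R_t,\qquad S_t=\sum_{s\le t}\xi_s,\qquad R_t=\sum_{s\le t}\rho_s.\tag{2.3}$$

The $\xi_s$ are independent with mean $0$ and covariance $G^{-1}GG^{-1}=G^{-1}$, so that

$$E[S_tS_t^T]=tG^{-1}.\tag{2.4}$$

Thus the average $S_t/t$ attains the Cramér-Rao bound exactly. It remains to show that $R_t$ is of smaller order than $\sqrt t$.

## 3 Negligible Distant Steps Give Fisher Efficiency

For an event $A$, we write $E[X;A]=E[X1_A]$ and $\|X\|_A=E[|X|^2;A]^{1/2}$. The subscript is omitted when $A$ is the whole sample space. That is the case needed for (1.2), and general $A$ will be used in section 4.

Given $\delta>0$, let $J_s=1$ if $|e_s|\le\delta$, and $J_s=0$ otherwise. Step $s$ is called *distant* when $J_s=0$. The distant steps contribute

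$$F_t=\sum_{s\le t}(1-J_s)\rho_s$$

to $R_t$. We say that they are *negligible on $A$* if

$$\|F_t\|_A=o(\sqrt t)\quad\text{for every sufficiently small fixed }\delta>0,\tag{3.1}$$

and simply *negligible* if this holds on the whole sample space.

When $w_t\to w^*$ almost surely, there are only finitely many distant steps, so $F_t/\sqrt t\to0$ almost surely. Condition (3.1) asks that this limit also hold in mean square.

**Theorem 1.** Let the model be regular at $w^*$. If the distant steps are negligible on $A$, then $\|R_t\|_A=o(\sqrt t)$. If they are negligible on the whole sample space, then the estimator (1.1) is Fisher efficient in the sense of (1.2).

**Proof.** We introduce the finite numbers

$$B_t=\max_{s\le t}\sqrt s\,\big\|\min(|e_s|,1)\big\|_A .$$

Given $\varepsilon>0$, use (2.2) to choose $\delta\le1$ so small that (3.1) holds and

$$|r(w)|\le\varepsilon|e|,\qquad E|\rho(z,w)|^2\le\varepsilon^2\qquad\text{for }|e|\le\delta.\tag{3.2}$$

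We split the remainder as

$$R_t=\sum_{s\le t}J_s\,r(w_s)+\sum_{s\le t}J_s\{\rho_s-r(w_s)\}+F_t.\tag{3.3}$$

By the triangle inequality, the first sum has norm at most $\varepsilon B_t\sum_{s\le t}s^{-1/2}\le2\varepsilon B_t\sqrt t$ on $A$.

Each term of the second sum has mean $0$ given the earlier examples, and mean square at most $\varepsilon^2$. The terms are therefore orthogonal, and the sum has norm at most $\varepsilon\sqrt t$ on the whole sample space, hence also on $A$.

Adding (3.1), we obtain

$$\|R_t\|_A\le2\varepsilon(B_t+1)\sqrt t\qquad\text{for all large }t.\tag{3.4}$$

First take $\varepsilon=1/8$, and put $\sigma^2=\mathrm{tr}\,G^{-1}$. From (2.3), (2.4) and $\sqrt{t+1}\le2\sqrt t$, we have for large $t$

$$\sqrt{t+1}\,\|e_{t+1}\|_A\le2\sigma+\tfrac12(B_t+1)\le\max(B_t,\,4\sigma+1).$$

Hence $B_{t+1}\le\max(B_t,4\sigma+1)$ for large $t$, and $B_t$ is bounded. Since $B_t$ does not depend on $\varepsilon$, (3.4) with arbitrary $\varepsilon$ now gives $\|R_t\|_A=o(\sqrt t)$.

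By (2.3) and the Cauchy-Schwarz inequality,

$$t\,E[e_{t+1}e_{t+1}^T;A]=\frac1tE[S_tS_t^T;A]+o(1).\tag{3.5}$$

On the whole sample space, the right side is $G^{-1}+o(1)$ by (2.4). This is (1.2). ∎

**Remark:** The proof uses only (2.2) and the fact that the $\xi_s$ are independent and identically distributed with mean $0$ and finite covariance. It therefore also covers Amari's extension to an unrealizable teacher. Take expectations under the teacher, and replace $G(w)$ in (1.1) and (2.1) by the Hessian $K(w)$ of the risk, assumed continuous and invertible at $w^*$. If $\nabla l(z,w^*)$ has finite covariance $Q$ and the distant steps are negligible, the limit in (1.2) becomes $K^{-1}(w^*)QK^{-1}(w^*)$.

## 4 Efficiency of Convergent Learning

We now assume only regularity and convergence. A multilayer perceptron has several equivalent optimal parameters, so we allow the event

$$\Gamma=\{w_t\to w^*\}$$

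to have probability less than one. Excluding an event of small probability is a classical device in stochastic approximation (see Hodges and Lehmann, 1956; Fabian, 1968).

We use the following standard fact (Billingsley, 1999, Theorem 3.6). If nonnegative integrable random variables converge in distribution, and their means converge to the finite mean of the limit, then they are uniformly integrable. By (2.4) and the central limit theorem for independent, identically distributed vectors, this applies to $|S_t|^2/t$.

**Theorem 2.** Let the model be regular at $w^*$, and let $0<\eta<P(\Gamma)$. There is an event $A\subset\Gamma$ with $P(A)\ge P(\Gamma)-\eta$ such that

$$\lim_{t\to\infty}t\,E[e_te_t^T\mid A]=G^{-1}.\tag{4.1}$$

If $P(\Gamma)=1$, then $R_t/\sqrt t\to0$ in probability, and $\sqrt t\,e_t$ converges in distribution to $N(0,G^{-1})$.

**Proof.** By Egorov's theorem, the convergence $w_t\to w^*$ is uniform on $\Gamma$ outside an event of probability at most $\eta/2$. Choose constants $c_s$ with $P(|\rho_s|>c_s)\le\eta2^{-s-1}$, and remove these events as well. Let $A$ be the part of $\Gamma$ that remains.

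For each $\delta$, no distant step occurs on $A$ after some nonrandom time $N$. Hence $|F_t|\le c_1+\dots+c_N$ on $A$, and Theorem 1 applies.

By (3.5), the limit (4.1) follows from

$$\frac1tE[S_tS_t^T;A]\to P(A)G^{-1}.$$

For an event determined by $z_1,\dots,z_m$, this holds because $S_t-S_m$ is independent of those examples. The event $A$ can be approximated in probability by such events. The resulting error is small uniformly in $t$, because $|S_t|^2/t$ is uniformly integrable.

If $P(\Gamma)=1$, then $\|R_t\|_A=o(\sqrt t)$ on events of probability arbitrarily close to one. Hence $R_t/\sqrt t\to0$ in probability, and normality follows from (2.3). ∎

We next show that the hypothesis of Theorem 1 cannot be weakened for convergent learning.

**Theorem 3.** Let the model be regular at $w^*$, and let $w_t\to w^*$ almost surely. Then (1.2) holds if and only if the distant steps are negligible.

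**Proof.** Sufficiency is Theorem 1. Suppose that (1.2) holds. Its trace, together with the normality in Theorem 2, shows that $t|e_t|^2$ is uniformly integrable from some time on. By (2.3), so is $|R_t|^2/t$. The latter tends to $0$ in probability, so $\|R_t\|=o(\sqrt t)$.

Fix any $\delta$ for which (3.2) holds with $\varepsilon=1$. The variables $sJ_s|r(w_s)|^2$ are dominated by $s|e_s|^2$, and they tend to $0$ in probability by (2.2) and Theorem 2. Hence $\|J_sr(w_s)\|=o(s^{-1/2})$, and the first sum in (3.3) has norm $o(\sqrt t)$.

The terms of the second sum are orthogonal. Their mean squares tend to $0$ by (2.2) and bounded convergence, so this sum also has norm $o(\sqrt t)$. Now (3.3) gives $\|F_t\|=o(\sqrt t)$. ∎

## 5 Conditions in Terms of the Model

In this section the parameter space is $R^n$, and $C$ denotes constants which may change from line to line.

Suppose that $E|g(z,w)|^2\le C(1+|e|^2)$ for all $w$. Then every $E|e_t|^2$ is finite, and $E|\rho(z,w)|^2\le C_\delta^2|e|^2$ for $|e|>\delta$. Consequently,

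$$\|F_t\|\le C_\delta\sum_{s\le t}E\big[|e_s|^2;|e_s|>\delta\big]^{1/2}.$$

Since $|e|^2\le\delta^{2-p}|e|^p$ for $|e|>\delta$ and $p>2$, the distant steps are negligible as soon as

$$E|e_t|^p=o(1/t)\quad\text{for some }p>2.\tag{5.1}$$

For $p=3$, this is the estimate that would make the cubic Taylor remainder in Amari's recursion $o(1/t^2)$.

A standard Lyapunov argument (compare Chung, 1954; Gadat and Panloup, 2017) gives (5.1) with no assumption on the trajectory. Natural choices for the function $\Lambda$ below are $|e|^2$ and the excess risk.

**Theorem 4.** Let the model be regular at $w^*$. Let $\Lambda$ be a $C^2$ function on $R^n$ with bounded Hessian and $\Lambda(w^*)=0$. Suppose that, for some $c,\lambda>0$, some $q>\max(1,1/\lambda)$ and all $w$,

$$\Lambda(w)\ge c|e|^2,\qquad\nabla\Lambda(w)\cdot E[g(z,w)]\ge\lambda\Lambda(w),\qquad E|g(z,w)|^{2q}\le C(1+|e|^{2q}).\tag{5.2}$$

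Then, from every initial value, $w_t\to w^*$ almost surely and (1.2) holds.

**Proof.** We have $|\nabla\Lambda|\le C|e|$ and $\Lambda\le C|e|^2$. Hence $\Phi=\Lambda^q$ is comparable to $|e|^{2q}$, and its Hessian is $O(|e|^{2q-2})$. The last condition in (5.2) implies $E|g|^2\le C(1+|e|^2)$. Taylor's formula therefore gives

$$E\,\Phi\Big(w-\frac{g(z,w)}t\Big)\le\Big(1-\frac{q\lambda}t+\frac C{t^2}\Big)\Phi(w)+\frac{C|e|^{2q-2}}{t^2}+\frac C{t^{2q}}.$$

In particular, $a_t=E\Phi(w_t)$ is finite for every $t$.

Fix $k$ with $1<k<\min(q,q\lambda)$. By Young's inequality, $|e|^{2q-2}/t\le\varepsilon\Phi(w)+C_\varepsilon t^{-q}$ for every $\varepsilon>0$. Taking $\varepsilon$ small, we obtain for large $t$

$$a_{t+1}\le(1-k/t)a_t+Ct^{-q-1}.$$

Since $1-k/t\le\{t/(t+1)\}^k$, this gives $(t+1)^ka_{t+1}\le t^ka_t+Ct^{k-q-1}$. The last terms are summable, so $E|e_t|^{2q}=O(t^{-k})$.

It follows that $\sum_t|e_t|^{2q}$ has finite mean, which proves almost sure convergence. It also follows that (5.1) holds with $p=2q$, and Theorem 1 gives (1.2). ∎

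## 6 Examples

All four models below are regular at $w^*$, by dominated convergence.

### A. Perceptron with a nonsaturating activation function

Let $y=f(w^*\cdot x)+\nu$, where $x\sim N(0,I)$ and $\nu\sim N(0,1)$ are independent, and

$$f(u)=\tanh(u/2)+au,\qquad a>0.$$

With $b=a+1/2$, we have $a\le f'\le b$. Hence $G(w)=E[f'(w\cdot x)^2xx^T]$ lies between $a^2I$ and $b^2I$. We take the excess risk

$$\Lambda(w)=\tfrac12E\big[\{f(w\cdot x)-f(w^*\cdot x)\}^2\big].$$

It lies between $a^2|e|^2/2$ and $b^2|e|^2/2$. Its Hessian is bounded, because $f'$, $f''$ and $ff''$ are bounded. From $e\cdot\nabla\Lambda\ge a^2|e|^2$ we get

$$\nabla\Lambda\cdot E[g]=\nabla\Lambda^TG^{-1}(w)\nabla\Lambda\ge2(a/b)^4\Lambda.$$

Finally, $|g|\le a^{-2}b|x|(|\nu|+b|e||x|)$, so the moment condition in (5.2) holds for every $q$. By Theorem 4, learning is Fisher efficient in every dimension and from every initial value.

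### B. Perceptron with a saturating activation function

Now let $a=0$ and $n=1$. This is the one-dimensional case of the perceptron in section 6 of Amari (1998), with unit noise variance. We show that its mean square error diverges.

The substitution $u=wx$ gives $G(w)\le C|w|^{-3}$. Given $w_t=w$ and the input $x$, the next value $w_{t+1}$ is Gaussian with standard deviation $|x|f'(wx)/\{tG(w)\}$.

For $|w|\ge1$, the event $1\le|wx|\le2$ has probability at least a constant times $1/|w|$. On this event, the standard deviation is at least a constant times $w^2/t$. A Gaussian variable of any mean exceeds its standard deviation in absolute value with probability at least $P(\nu\ge1)$. Hence, for some $c\in(0,1)$,

$$P\big(|w_{t+1}|\ge cw^2/t\ \big|\ w_t=w\big)\ge c/|w|\qquad(|w|\ge1).$$

Put $M=4/c^3$ and $b_t=E[w_t^2;|w_t|\ge Mt^2]$. If $|w|\ge Mt^2$, then $cw^2/t\ge M(t+1)^2$. Therefore

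$$b_{t+1}\ge E\big[c^3|w_t|^3/t^2;\,|w_t|\ge Mt^2\big]\ge4b_t.$$

We have $b_2>0$, because $w_2$ is conditionally Gaussian with positive variance. Thus $E[w_t^2]\to\infty$ and (1.2) fails. For this model, a finite limit is possible only after some runs are excluded, as in Theorem 2.

### C. Convergence without Fisher efficiency

The limit of the variance may differ from the variance of the limit law (see Hodges and Lehmann, 1956). Here is an instance for (1.1). Take the model $z\sim N(w\exp(w^2),1)$, with $w^*=w_1=0$. Then

$$g(z,w)=\frac{w-z\exp(-w^2)}{1+2w^2},\qquad E[g^2]\le1.$$

With $\psi(w)=2w^2/(1+2w^2)$, we obtain

$$w_t^2-\frac{\psi(w_t)}t\le E[w_{t+1}^2\mid w_t]\le w_t^2-\frac{\psi(w_t)}t+\frac1{t^2}.\tag{6.1}$$

By the upper bound, $w_t^2+\sum_{s\ge t}s^{-2}$ is a nonnegative supermartingale, so $w_t^2$ converges almost surely. The same bound shows that $\sum_t\psi(w_t)/t$ has finite mean. The limit of $w_t^2$ must therefore be $0$.

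On the other hand, $w_2=z_1$ and $\psi\le1$. The lower bound in (6.1) gives $E[w_{t+1}^2\mid z_1]\ge z_1^2-\log t$, and hence

$$E[w_{t+1}^2]\ge P(z_1^2\ge1+\log t)=t^{-1/2+o(1)}.$$

Thus learning converges almost surely, while $tE[w_t^2]\to\infty$.

### D. Mean and variance of a normal distribution

Take the model $z\sim N(\mu,v)$, with $w=(\mu,v)$ and $w^*=w_1=(0,1)$. Here

$$g=\big(\mu-z,\ v-(z-\mu)^2\big),\qquad\rho=(0,\ \mu^2-2z\mu),\qquad G^{-1}=\mathrm{diag}(1,2).$$

The estimator $\mu_{t+1}$ is the sample mean. Hence $\|\mu_s^2\|=O(1/s)$, and the orthogonal terms $z_s\mu_s$ have mean square $O(1/s)$. This gives $\|R_t\|=O(\log t)$, so (1.2) holds.

We also have $tv_{t+1}=\sum_{s\le t}(z_s-\mu_s)^2$. The mean of this sum is $t+\sum_{s<t}1/s\ge t+\log t$. Its variance is at least $2t$, because each term has variance at least $2$ and squares of centered jointly Gaussian variables are nonnegatively correlated. Therefore

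$$E[(v_{t+1}-1)^2]\ge\frac2t+\frac{(\log t)^2}{t^2}.$$

The mean square error matrix is thus $G^{-1}/t+o(1/t)$, but not $G^{-1}/t+O(1/t^2)$.

## Conclusions

With learning rate $1/t$, the error of natural gradient learning is an average of independent terms which attains the Cramér-Rao bound, plus a remainder. For a regular model with negligible distant steps, inequality (3.4) first bounds the normalized error and then shows that the remainder does not affect the limit. This proves Fisher efficiency. When learning converges almost surely, the condition on distant steps is necessary, and it always holds outside an event of arbitrarily small probability.
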